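\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\mfL}{\mathscr{L}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\scrS}{\mathscr{S}}
\newcommand{\sfT}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

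\title[Greedy sampling on random training sets]{Exact worst-case exponents of greedy sampling on random training sets for holomorphic solution maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In high-dimensional model reduction, the greedy algorithm is usually run on a random training set. We determine what a training set of a given size achieves, in the worst case over Hilbert-valued solution maps that are holomorphic and bounded within a distance of order $j^r$ from the $j$th parameter interval and have Kolmogorov widths at most $(n+1)^{-s}$, where $s>r>0$. Put $\theta=2r/(2r+1)$.

With $N=\exp(n^{\kappa+o(1)})$ uniformly distributed training points, the maximal error after $n$ greedy steps has the exact exponent $\min\{s,\theta(s+\kappa/2)\}$. This holds if $N/n\to\infty$ for a fixed training set, and if $N/\log n\to\infty$ for one that is redrawn at each step. Independent uniform snapshots, chosen without evaluating any error, have the exact exponent $\theta(s+1/2)$. In this range of sizes, greedy selection therefore has a slower worst-case rate than no selection whenever $\kappa<1$, and in particular for polynomial $N$.

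No adaptive method improves on $\theta(s+1/2)$ if it accesses the problem only through $\exp(n^{o(1)})$ calls to an inexact error estimator and $n$ calls to an inexact solver. Finally, if some $m$-dimensional space has root mean square error $\eps$, then for any fixed $\tau>0$, $O(m(m/\eps)^\tau)$ uniform snapshots reach $(1+\tau)\eps$ with probability at least $1-e^{-m}$.
\end{abstract}

\maketitle

\section{Introduction}
The Reduced Basis Method approximates the solutions $u(p)$ of a parametric equation in the span of a few snapshots. If every snapshot maximizes the current error over the whole parameter set, the method inherits algebraic decay from the Kolmogorov widths \cite{BCDDPW,DPW}. With many parameters this maximization is out of reach, and the search is restricted to a finite, usually random, training set. We find the exact worst-case exponent of the resulting method on a standard class of holomorphic solution maps. The exponent is not monotone in the size of the training set.

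\subsection*{The snapshot selection problem}
Let $P=[-1,1]^{\N}$ carry the uniform product measure $\mu$. Let $V$ be a real separable Hilbert space of infinite dimension, and let $u\colon P\to V$. A \emph{configuration} is a finite list $\eta=(p_1,\dots,p_n)$ of points of $P$. It defines the space $V_\eta=\spn\{u(p_1),\dots,u(p_n)\}$ and the errors
\[
J(p,\eta)=\dist(u(p),V_\eta),\qquad
\mfL(\eta)=\sup_{p\in P}J(p,\eta),\qquad
\scrG(\eta)=\|J(\cdot,\eta)\|_{L^2(\mu)}.
\]
The benchmarks for $\mfL$ and $\scrG$ are the Kolmogorov width and the error of the proper orthogonal decomposition,
\[
d_m(u)=\inf_{\dim W\le m}\ \sup_{p\in P}\dist(u(p),W),\qquad
\delta_m(u)=\inf_{\dim W\le m}\|\dist(u,W)\|_{L^2(\mu)}.
\]
We consider maps that extend holomorphically, with norm at most one, to distance $\rho j^r$ in the $j$th variable (Assumption~\ref{ass:H}). Those that also satisfy $d_m(u)\le(m+1)^{-s}$ for all $m\ge0$ form the class $\calU_s$. A method that produces a random configuration $\eta^n$ of $n$ points has \emph{exponent} $\alpha$ if
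\[
\sup_{u\in\calU_s}\E\,\mfL(\eta^n)=n^{-\alpha+o(1)}\qquad\text{as }n\to\infty.
\]

\begin{problem}\label{problem}
Find the exponent of the greedy algorithm as a function of the size of its random training set. Decide whether another way of spending error evaluations does better.
\end{problem}

\subsection*{Literature overview}
Nielen and Tse \cite{NT} describe greedy-type methods as Markov jump processes on configurations. Greedy selection and uniform sampling then become two transition kernels for the same kind of process. They point out that the appropriate training size is unknown, and that their estimates do not distinguish an error-driven kernel from the uniform one. Problem~\ref{problem} comes from these two observations. We adopt their viewpoint but use none of their theorems.\footnote{The exponential rate for piecewise linear interpolation in \cite[Theorem 5.9]{NT} cannot hold as stated. For $x^2$ on $[0,1]$, any $n$ interior nodes leave an $L^1$ error of at least $1/(6(n+1)^2)$.}

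The closest result is due to Cohen, Dahmen, DeVore and Nichols \cite[Theorem 2]{CDDN}. They assume that $u$ is uniformly approximable at a rate $r>2$ by polynomials with downward closed index sets. Using fresh training sets of polynomial size, they obtain the rate $s(r-2)/(r+1)$ with high probability, together with a stopping criterion. Their class differs from ours, but the usual affine diffusion problem belongs to both with the same $r$ (Remark~\ref{rem:pde}). Other approaches to the training problem include adaptive enrichment \cite{HSZ}, local optimization \cite{UVZ} and the Polytope Division Method \cite{NTV,NT}.

For a fixed finite number $d$ of parameters, Li, Wang and Zhang \cite{LWZ} prove that a stabilized empirical interpolation method converges like $\exp(-cn^{1/d})$ on analytic families, even with one random candidate per step. Adcock, Dexter and Moraga \cite{ADM} show that independent samples nearly attain the worst-case $L^2$ rates for holomorphic functions of infinitely many variables. Both kinds of rate are determined by the regularity class, and the widths of a given map may decay much faster. Randomly pivoted Cholesky \cite{CETW,Epp} does compete with $\delta_m(u)$, but it has to sample from the density proportional to $J^2$.

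\subsection*{Outline of paper}
Section~\ref{sec:process} introduces the assumptions and the selection rules. Section~\ref{sec:norms} compares the $L^q$ norms of a holomorphic residual, with constants that do not depend on the number of parameters. Section~\ref{sec:greedy} treats greedy selection, and Section~\ref{sec:explore} treats uniform sampling and related kernels. Section~\ref{sec:optimal} gives a lower bound for adaptive algorithms.

Let $s>r>0$ and $\theta=2r/(2r+1)$. We prove the following.
\begin{enumerate}
\item The greedy algorithm with $N=\exp(n^{\kappa+o(1)})$ random training points has exponent $\min\{s,\theta(s+\kappa/2)\}$. Here $N/n\to\infty$ if the training set is fixed, and $N/\log n\to\infty$ if it is redrawn at every step (Theorem~\ref{thm:greedy}).
\item Uniform sampling has exponent $\theta(s+1/2)$ (Corollary~\ref{cor:uniform}). In the range of (1), the greedy algorithm needs $\kappa\ge1$ to match it, and $\kappa\ge s/r$ to match the widths.
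\item No algorithm beats the exponent of uniform sampling if it sees $u$ only through $\exp(n^{o(1)})$ values of an estimator that is accurate up to a constant factor, and $n$ snapshots of accuracy $n^{-s-1/2}$ (Theorem~\ref{thm:optimal}).
\item For each map in the holomorphic class, $\delta_m(u)\le\eps$ implies $\scrG\le(1+\tau)\eps$ after $O(m(m/\eps)^\tau)$ uniform snapshots, with probability at least $1-e^{-m}$ (Theorem~\ref{thm:explore}).
\end{enumerate}
For example, take $r=3$ and $s=4$. For polynomial training sets, \cite{CDDN} guarantees the rate $1$, and the exponent in (1) is $24/7$. Without a training set the exponent is $27/7$.

The lower bounds concern the class $\calU_s$. They use polynomial maps that depend on $n$, and they do not say that greedy selection is inferior for a particular equation. We also leave open the exponent for fixed training sets with $N=O(n)$, and for redrawn sets with unbounded $N=O(\log n)$.

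\section{Snapshot selection as a stochastic process}\label{sec:process}
Fix $r,\rho>0$, and put
\[
\theta=\frac{2r}{2r+1},\qquad O_j=\{z\in\mathbb C:\dist(z,[-1,1])<\rho j^r\}.
\]
We write $\|f\|_q$ for the norm of $L^q(\mu;V)$ and $|\cdot|$ for the Euclidean norm. Constants may depend on $r$, $\rho$ and the other fixed parameters of a statement. They never depend on $u$.

\begin{assumption}\label{ass:H}
The map $u$ belongs to the class $\calH$ of all $f\colon P\to V$ with these properties:
\begin{enumerate}
\item (\emph{Continuity}) $f$ is continuous in the product topology.
\item (\emph{Holomorphy}) For every $d$, the map $f(y_1,\dots,y_d,0,\dots)$ extends holomorphically to $O_1\times\dots\times O_d$, with values in the complexification of $V$.
\item (\emph{Boundedness}) These extensions have norm at most $1$ everywhere.
\end{enumerate}
\end{assumption}

If $f\in\calH$ and $A$ is a linear contraction of $V$, then $Af\in\calH$. In particular $Q_\eta u\in\calH$, where $Q_\eta$ is the orthogonal projection onto $V_\eta^\perp$.

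\begin{remark}\label{rem:pde}
Consider the Dirichlet problem $-\operatorname{div}(a(y)\nabla u)=F$ with $a(y)=\bar a+\sum_jy_j\psi_j\ge a_0>0$. Suppose that $\sum_jj^r|\psi_j|$ is bounded. For small $\rho$ we have $\operatorname{Re}a(z)\ge a_0/2$ on $\prod_jO_j$, so a multiple of the solution map lies in $\calH$ by the Lax--Milgram lemma. If $(\|\psi_j\|_{L^\infty})_j$ is nonincreasing and in $\ell^p$ with $p<1$, one can take $r=1/p-1$. In that case polynomials already give $d_m(u)\le Cm^{-r}$ \cite{CD}, so reduced bases are of interest when $s>r$. Maps of finitely many parameters are included.
\end{remark}

As in \cite{NT}, $\eta\oplus y$ is the configuration obtained by adding $y$ to $\eta$, and a probability kernel $\lambda(\eta,dy)$ gives the law of the added point. We work with the jump chain $\eta^k=\eta^{k-1}\oplus p_k$, started at the empty configuration. The error $J(p,\eta^k)\in[0,1]$ is nonincreasing in $k$.

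\begin{definition}\label{def:greedy}
The \emph{greedy chain} of length $n$ with training size $N$ chooses $p_k$ as a maximizer of $J(\cdot,\eta^{k-1})$ on a set $S_k$ of $N$ independent samples from $\mu$. It has two versions:
\begin{enumerate}
\item[(F)] (\emph{Fixed}) $S_1=\dots=S_n$.
\item[(R)] (\emph{Redrawn}) $S_1,\dots,S_n$ are independent.
\end{enumerate}
For $\gamma\in(0,1]$, a \emph{$\gamma$-weak} greedy chain chooses, using only the samples drawn so far, any $p_k\in S_k$ whose error is at least $\gamma$ times the maximum on $S_k$.
\end{definition}

\begin{definition}\label{def:explore}
A kernel $\lambda$ is \emph{exploring} if there are $c_0>0$ and $N_0\ge1$ such that
\[
\lambda(\eta,A)\ge c_0\,\mu(A)^{N_0}\qquad\text{for all $\eta$ and all Borel sets $A\subset P$.}
\]
\end{definition}

The uniform kernel $\lambda(\eta,\cdot)=\mu$ is exploring. So are version (R) with bounded $N$, the kernels proportional to $e^{\alpha J}\mu$ with fixed $\alpha$, and any kernel that takes a uniform step with a fixed positive probability.

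Both convergence proofs use the following form of the determinant argument of \cite{BCDDPW,DPW}.

\begin{lemma}\label{lem:volume}
Let $0<a\le1$ and $\dim W\le m$. Suppose that $v_1,\dots,v_k\in V$ satisfy
\[
\|v_i\|\le1,\qquad\dist(v_i,W)\le a,\qquad\dist(v_i,\spn\{v_1,\dots,v_{i-1}\})\ge3a.
\]
Then $k\le m\log_2(1/a)$.
\end{lemma}

\begin{proof}
The $v_i$ span a parallelepiped of volume at least $(3a)^k$. The linear map that multiplies $W$ by $a$ and fixes $W^\perp$ multiplies $k$-dimensional volumes by at least $a^m$. It sends each $v_i$ to a vector of norm at most $\sqrt2a$. Hence $a^m(3a)^k\le(\sqrt2a)^k$, and $3/\sqrt2>2$.
\end{proof}

\section{Comparison of norms: Local functions}\label{sec:norms}
A random training set can only show that the residual is small outside a set of small measure. The next theorem converts such information into bounds on $\scrG$ and $\mfL$.

\begin{theorem}\label{thm:norms}
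Let $\tau\in(0,\theta)$. The following hold uniformly over nonzero $f\in\calH$.
\begin{enumerate}
\item For each $q\in[2,\infty)$, we have $\|f\|_q\le C_q\|f\|_2^{1-\tau}$.
\item There are $q_0$ and $C$ such that, whenever $q\ge q_0$ and $\|f\|_q\le\eps\le1$,
\[
\|f\|_\infty\le C(q/\eps)^\tau\Bigl(\eps+\bigl(\eps/\sqrt q\bigr)^\theta\Bigr).
\]
\item $\|f\|_\infty\le C\|f\|_2^{\theta-\tau}$.
\item $\mu\{y:\|f(y)\|\ge\frac12\|f\|_2\}\ge c\|f\|_2^\tau$.
\end{enumerate}
\end{theorem}

The dependence on $q$ in (2) will determine the effect of the training size. We first prove two lemmas for polynomials in the variables of large index.

Let $\varphi_\nu$ be the tensorized Legendre polynomials, orthonormal in $L^2(\mu)$. For a $V$-valued polynomial $g=\sum_\nu g_\nu\varphi_\nu$ and a complex sequence $t=(t_j)$, put
\[
\sfT_tg=\sum_\nu t^\nu g_\nu\varphi_\nu,\qquad R_j=\frac{\rho j^r}{12},\qquad
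\|g\|_*=\max\{\|g(z)\|:|z_j|\le6R_j\text{ for all }j\}.
\]
A scalar $t$ stands for a constant sequence.

\begin{lemma}\label{lem:mult}
Let $q\ge2$, and let $j$ range over the variables on which $g$ depends.
\begin{enumerate}
\item If $\max\{1,|t_j|\}\le R_j$ for all $j$, then $\|\sfT_tg\|_\infty\le\|g\|_*$.
\item If $t_j\in[-\frac15,\frac15]$ for all $j$, then $\|\sfT_tg\|_\infty\le\exp\bigl(\frac4q\sum_jt_j^2\bigr)\|g\|_q$.
\item $\|g\|_q\le\|\sfT_{5\sqrt q}\,g\|_2$.
\end{enumerate}
\end{lemma}

The proof uses classical arguments of Bohr and Bonami and is given in Appendix~\ref{app:mult}. The second lemma interpolates between (1) and (2).

\begin{lemma}\label{lem:tail}
Let $\vartheta\in(0,\theta)$. There are $C$ and $\ell_0\ge2$ such that, for $\ell_0\le\ell\le q$ and every polynomial $g$ in the variables $y_j$ with $j>\ell$,
\[
\|g\|_\infty\le\|g\|_q+C\bigl(\|g\|_q/\sqrt\ell\bigr)^{\vartheta}\|g\|_*^{1-\vartheta}.
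\]
\end{lemma}

\begin{proof}
Put $\beta=r(1-\vartheta)/\vartheta$ and $a_j=\frac15(\ell/j)^\beta$. Since $\vartheta<\theta$, we have $\beta>1/2$, and thus $\sum_{j>\ell}a_j^2\le C\ell\le Cq$. The number
\[
S=\tfrac13a_j^\vartheta R_j^{1-\vartheta}=c\,\ell^{\beta\vartheta}\ge c\,\ell^{\vartheta/2}
\]
does not depend on $j$. Choose $\ell_0$ so that $S>1$ and $R_j\ge1$ for $j>\ell$.

Fix $x\in P$ and set $F(t)=(\sfT_tg)(x)$. By Lemma~\ref{lem:mult}, $\|F\|\le C\|g\|_q$ on the real box $\prod_j[-a_j,a_j]$, and $\|F\|\le\|g\|_*$ on the polydisc $|t_j|\le R_j$.

Let $w\in\mathbb C$ with $|w|\le S$. Write $w=a_j\cosh(\alpha_j+i\phi_j)$ with $\alpha_j\ge0$ and $\phi_j\in\R$. From $|w|\ge a_j\sinh\alpha_j$ we get $a_je^{\alpha_j}\le2|w|+a_j\le3S$, that is, $e^{\alpha_j}\le(R_j/a_j)^{1-\vartheta}$. Define
\[
t_j(\zeta)=a_j\cosh\Bigl(\frac{\alpha_j\zeta}{1-\vartheta}+i\phi_j\Bigr),\qquad0\le\operatorname{Re}\zeta\le1.
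\]
Then $|t_j(\zeta)|\le R_j$ on the strip, $t_j(\zeta)\in[-a_j,a_j]$ when $\operatorname{Re}\zeta=0$, and $t_j(1-\vartheta)=w$. The three lines theorem gives
\[
\|F(w,w,\dots)\|\le B:=C\|g\|_q^\vartheta\|g\|_*^{1-\vartheta}\qquad\text{for }|w|\le S.
\]
The values of $F(w,w,\dots)$ at $w=1$ and $w=0$ are $g(x)$ and $\int g\,d\mu$. By the Schwarz lemma they differ by at most $2B/S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
The truncations $f(y_1,\dots,y_d,0,\dots)$ converge uniformly to $f$, so we may assume that $f$ depends on finitely many variables. Write $y=(y',y'')$, where $y'$ consists of the first $\ell$ variables. We always take $\ell$ so large that $R_j\ge1$ for $j>\ell$. A function of $y''$ that is holomorphic for $|z_j|<\rho j^r$ is then the limit of its Taylor polynomials in both $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Hence norm inequalities for polynomials extend to such functions.

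(1) Put $t=(5\sqrt q)^{1/\tau}$, and fix $\ell$ with $R_j\ge t$ for $j>\ell$. For a polynomial $g(y'')$, Lemma~\ref{lem:mult} and H\"older's inequality for the Legendre coefficients give
\[
\|g\|_q\le\|\sfT_{5\sqrt q}\,g\|_2\le\|g\|_2^{1-\tau}\|\sfT_tg\|_2^\tau\le\|g\|_2^{1-\tau}\|g\|_*^\tau.
\]
Expand $f(y)=\sum_{\nu\in\N_0^\ell}\varphi_\nu(y')f_\nu(y'')$, so that $\|f_\nu\|_2\le\|f\|_2$. By Bernstein's theorem \cite[Chapter 8]{Tre}, the $k$th Legendre coefficient of a holomorphic function bounded by $1$ on $O_1$ is at most $C\omega^k$, with $\omega=\omega(\rho)<1$. Applying this in each of the first $\ell$ variables gives $\|f_\nu\|_*\le C\omega^{|\nu|}$, where $|\nu|=\sum_j\nu_j$. Therefore
\[
\|f\|_q\le C\|f\|_2^{1-\tau}\sum_{\nu\in\N_0^\ell}\omega^{\tau|\nu|}\prod_{j\le\ell}\sqrt{2\nu_j+1},
\]
and the sum is finite.

(2) Put $\ell=\lfloor\tau q/2\rfloor$ and $\vartheta=\theta-\tau/2$, and choose $q_0$ so that $\ell\ge\ell_0$. Fix $x\in P$, and take a cube of side $\eps/q$ in $[-1,1]^\ell$ that contains $x'$. Its normalized measure is $(\eps/2q)^\ell$. By Fubini's theorem it contains a point $y'$ with
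\[
\|f(y',\cdot)\|_q\le(2q/\eps)^{\ell/q}\eps\le2(q/\eps)^{\tau/2}\eps.
\]
Cauchy's estimate bounds each partial derivative of $f$ on $P$ by $1/\rho$. Hence $\|f(x)-f(y',x'')\|\le\eps/\rho$. Lemma~\ref{lem:tail}, applied to $f(y',\cdot)$, now yields
\[
\|f(x)\|\le C(q/\eps)^{\tau/2}\bigl(\eps+(\eps/\sqrt q)^\vartheta\bigr).
\]
Finally, $(\eps/\sqrt q)^\vartheta\le(q/\eps)^{\tau/2}(\eps/\sqrt q)^\theta$.

(3) Use (2) with $q=q_0$ and $\eps=\|f\|_{q_0}$, and then (1), both with $\tau/2$ in place of $\tau$.

(4) By the Paley--Zygmund inequality the measure is at least $\frac9{16}\|f\|_2^4/\|f\|_4^4$. Apply (1) with $\tau/4$ in place of $\tau$.
\end{proof}

\section{Convergence: Greedy selection}\label{sec:greedy}
We now answer the first part of Problem~\ref{problem}.

\begin{assumption}\label{ass:N}
The training size $N=N(n)$ satisfies:
\begin{enumerate}
\item (\emph{Growth}) $\log\log N/\log n\to\kappa\in[0,\infty)$.
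\item (\emph{Selectivity}) $N/n\to\infty$ in version (F), and $N/\log n\to\infty$ in version (R).
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:greedy}
Let $s>r$. Under Assumption~\ref{ass:N}, both versions of the greedy chain satisfy
\[
\sup_{u\in\calU_s}\E\,\mfL(\eta^n)=n^{-\min\{s,\;\theta(s+\kappa/2)\}+o(1)},\qquad
\sup_{u\in\calU_s}\E\,\scrG(\eta^n)\le n^{-s+o(1)}.
\]
The upper bounds also hold for $\gamma$-weak greedy chains with fixed $\gamma\in(0,1]$.
\end{theorem}

Throughout this section, $\tau\in(0,\frac14)$ is small and fixed, and $n$ is large. We write $M$ for the total number of training points. Thus $M=N$ in version (F), and $M=nN$ in version (R).

\subsection{The upper bound}
Put
\[
m=\lfloor n^{1-2\tau}\rfloor,\qquad n'=\lfloor n^{1-\tau}\rfloor,\qquad
\eps=\frac{3m^{-s}}\gamma,\qquad\pi_n=\frac{4n'\log M}M.
\]

\begin{lemma}\label{lem:quantile}
For $u\in\calU_s$, a $\gamma$-weak greedy chain satisfies $\mu\{J(\cdot,\eta^n)>\eps\}\le\pi_n$ with probability at least $1-M^{-n'}$.
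\end{lemma}

\begin{proof}
Call step $k$ \emph{active} if $\max_{S_k}J(\cdot,\eta^{k-1})>\eps$. Apply Lemma~\ref{lem:volume} with $a=m^{-s}>d_m(u)$ to the snapshots chosen at active steps. It shows that at most $sm\log_2m\le n'$ steps are active.

Call $\eta$ \emph{bad} if $\mu\{J(\cdot,\eta)>\eps\}>\pi_n$. If $\eta^n$ is bad, then so are all earlier configurations.

In version (R), a step from a bad configuration is inactive with conditional probability at most $e^{-\pi_nN}$. If $\eta^n$ is bad, this happens at $n-n'$ or more steps. The probability of that is at most $\binom n{n'}e^{-\pi_nN(n-n')}\le M^{n'}e^{-\pi_nM/2}$.

In version (F), the active steps come first, so $J(\cdot,\eta^{n'})\le\eps$ on the training set. We argue by sample compression \cite{FW}. Fix one of the $M^{n'}$ lists of $n'$ indices of training points, and condition on these points. If they form a bad configuration, the other training points, of which there are at least $M/2$, all have error at most $\eps$ with probability at most $e^{-\pi_nM/2}$.

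In both versions the failure probability is at most $M^{n'}e^{-\pi_nM/2}=M^{-n'}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:greedy}]
Since all errors are at most $1$, it suffices to work on the event of Lemma~\ref{lem:quantile}. Let $f=Q_{\eta^n}u$. As $M\ge n$, we have $\pi_n\le n^{-\tau/2}$. If $\|f\|_2>2\eps$, then Theorem~\ref{thm:norms}(4), with an exponent at most $\tau/(4s)$, would give $\mu\{\|f\|>\eps\}\ge cn^{-\tau/4}>\pi_n$. Hence $\scrG(\eta^n)\le2\eps$. Theorem~\ref{thm:norms}(3) then gives $\mfL(\eta^n)\le n^{-\theta s+O(\tau)}$, which settles the case $\kappa=0$.

If $\kappa>0$, take $\tau<\kappa$ and $q=n^{\kappa-\tau}$. Since $\log(1/\pi_n)=n^{\kappa+o(1)}$, we have $\pi_n\le\eps^q$. Therefore $\|f\|_q^q\le\eps^q+\pi_n\le(2\eps)^q$, and Theorem~\ref{thm:norms}(2) gives
\[
\mfL(\eta^n)\le n^{O(\tau)}\bigl(n^{-s}+n^{-\theta(s+\kappa/2)}\bigr).
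\]
Since $\tau$ is arbitrarily small, the upper bounds follow.
\end{proof}

\subsection{The lower bound}
We construct a map with three orthogonal components. The first dominates the error at every training point and draws the greedy chain towards the face $y_1=1$. The third is large near one corner of $P$, but vanishes to high order on that face. The second keeps the snapshots linearly independent, so that no combination of them isolates the third.

Fix $h\in(0,\frac12)$ and put
\[
m_1=\lceil n^{1+\tau}\rceil,\qquad m_2=\lceil n^{2+\kappa}\rceil,\qquad
m_3=\Bigl\lceil n^{\frac{s(1+\tau)+\kappa/2+\tau}{r+1/2}}\Bigr\rceil,\qquad
D=\Bigl\lceil\frac{\log(2\sqrt n\,m_2^s)}{\log(1/h)}\Bigr\rceil.
\]
For $i=1,2,3$, let $y^{(i)}=(y_{3j+i})_{1\le j\le m_i}$. These blocks are disjoint and do not contain $y_1$. Define a map into $\R^{m_1}\times\R^{m_2}\times\R\subset V$ by
\begin{equation}\label{eq:example}
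u(y)=c\,\biggl(\frac{(2+y_1)\,y^{(1)}}{m_1^{s+1/2}},\quad\frac{y^{(2)}}{m_2^{s+1/2}},\quad
\Bigl(\frac{1-y_1}{2+\rho}\Bigr)^{D}\frac{\sum_jy^{(3)}_j}{m_3^{r+1}}\biggr),
\end{equation}
and let $e_0=(0,0,1)$.

We check that $u\in\calU_s$ if $c=c(r,s,\rho)>0$ is small. On $\prod_jO_j$ we have $|1-z_1|<2+\rho$, and the variables of block $i$ are bounded by $Cm_i^r$. Since $s>r$, each component is bounded by $Cc$. Approximation from $\R e_0$ gives $d_k(u)\le4cm_1^{-s}$ for $k\ge1$. Approximation from $\R^{m_1}\times\{0\}\times\R$ gives $d_k(u)\le cm_2^{-s}$ for $k>m_1$. Finally, $d_k(u)=0$ for $k>m_1+m_2$.

\begin{lemma}\label{lem:face}
Run the greedy chain on \eqref{eq:example}, and let $X_k=\max_{y\in S_k}|y^{(1)}|$. With probability $1-o(1)$, for all $k\le n$ we have $X_k\ge\frac12\sqrt{m_1}$, and $S_k$ contains a point $y$ with
\[
y_1\ge1-h,\qquad\dist\bigl((y^{(1)},0,0),V_{\eta^{k-1}}\bigr)\ge(1-o(1))X_k.
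\]
The last $o(1)$ is deterministic and independent of $k$.
\end{lemma}

\begin{proof}
The bound on $X_k$ follows from Hoeffding's inequality, because $\E|y^{(1)}|^2=m_1/3$. The facts (P1)--(P5) used below are stated in Appendix~\ref{app:prob}.

Let $T=1$ in version (R), and $T=\lfloor\min\{m_1,hN/4\}\rfloor$ in version (F). By (P5), at least $hN/4$ points of $S_k$ have $y_1\ge1-h$, except with probability $e^{-hN/16}=o(1/n)$. Condition on the first coordinates of the points of $S_k$. Among the points with $y_1\ge1-h$, form $T$ disjoint groups, each of size at least $hN/(8T)$. The \emph{leader} of a group is its point with the largest $|y^{(1)}|$.

Let $X'$ be the value of $|y^{(1)}|$ at one leader. Both $X'$ and $X_k$ are $1$-Lipschitz functions of independent uniform coordinates. By (P1), each lies within $\log n$ of its mean, except with probability $2e^{-(\log n)^2/2}$. By exchangeability,
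\[
\p(X'=X_k)\ge\frac h{8T}>4e^{-(\log n)^2/2}.
\]
The event $X'=X_k$ therefore meets the intersection of the two concentration events, so the two means differ by at most $2\log n$. By a union bound, with probability $1-o(1)$ every leader at every step $k$ has $|y^{(1)}|\ge X_k-4\log n$.

Let $\Pi$ be the orthogonal projection onto $V_{\eta^{k-1}}$, which has rank at most $n$. It remains to find a leader with $\|\Pi(y^{(1)},0,0)\|=o(\sqrt{m_1})$. The choice of leaders does not depend on the signs of the entries of $y^{(1)}$. Given the absolute values, these signs are thus independent and uniform.

In version (R), the signs are also independent of $\Pi$. The conditional second moment of $\|\Pi(y^{(1)},0,0)\|$ is at most $n$. By (P2), this norm is at most $C\sqrt{n\log n}=o(\sqrt{m_1})$, except with probability $n^{-2}$.

In version (F), form the $m_1\times T$ matrix whose columns are the vectors $y^{(1)}$ of the leaders. By (P3), its norm is at most $C\sqrt{m_1}$ with probability $1-o(1)$. On that event, the sum of $\|\Pi(y^{(1)},0,0)\|^2$ over the leaders is at most $C^2nm_1$ for every projection $\Pi$ of rank at most $n$. Since $T/n\to\infty$, the smallest term is $o(m_1)$.
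\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:greedy}]
With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:face} holds together with the following two properties. By (P1), all training points satisfy $|\sum_jy^{(3)}_j|\le2\sqrt{m_3\log M}$. By (P4), any $n$ distinct training points $x_1,\dots,x_n$ satisfy
\begin{equation}\label{eq:rip}
\Bigl|\sum_ia_ix_i^{(2)}\Bigr|\ge\tfrac12\sqrt{m_2}\,|a|\qquad\text{for all }a\in\R^n.
\end{equation}
We work on this event.

Since $\log M=n^{\kappa+o(1)}$, the second and third components of $u$ are $o(m_1^{-s})$ at all training points. At step $k$, the point given by Lemma~\ref{lem:face} therefore has error at least
\[
cm_1^{-s-1/2}X_k\,(3-h-o(1)).
\]
A point of $S_k$ with $y_1<1-2h$ has error at most
\[
\|u(y)\|\le cm_1^{-s-1/2}X_k\,(3-2h+o(1)).
\]
Thus every selected point satisfies $y_1\ge1-2h$. The selected points are distinct, since each has positive error when it is chosen.

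The third component of each selected snapshot is now at most $ch^D\le cm_2^{-s}/(2\sqrt n)$ in absolute value. For $v=(v_1,v_2,v_3)=\sum_ia_iu(p_i)$, the Cauchy--Schwarz inequality and \eqref{eq:rip} give $|v_3|\le\frac c2m_2^{-s}|a|\le|v_2|$. Hence
\begin{equation}\label{eq:angle}
\|e_0-v\|^2\ge(1-v_3)^2+v_3^2\ge\tfrac12.
\end{equation}
Evaluate the error at the point with $y_1=-1$, $y^{(3)}=(1,\dots,1)$ and all other coordinates zero. There $u$ is a multiple of $e_0$, and we obtain
\[
\mfL(\eta^n)\ge\frac c{\sqrt2}\Bigl(\frac2{2+\rho}\Bigr)^Dm_3^{-r}
\ge n^{-\theta(s+\kappa/2)-C\tau-C/\log(1/h)},
\]
where $C$ is independent of $\tau$ and $h$.

Next, average $J^2$ over the points with $y^{(1)}\in\{-1,1\}^{m_1}$ and all other coordinates zero. This gives $\mfL(\eta^n)^2\ge4c^2m_1^{-2s-1}(m_1-n)$, so that $\mfL(\eta^n)\ge n^{-s-C\tau}$ as well. Both bounds hold with probability $1-o(1)$, and $\tau$ and $h$ are arbitrarily small.
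\end{proof}

\section{Convergence: Exploring kernels}\label{sec:explore}
In example \eqref{eq:example}, the direction $e_0$ never dominates the error at a single training point. Uniform snapshots nevertheless accumulate information about it, because they do not all lie near one face. The next theorem shows that this accumulation is worth a factor $m^{-\theta/2}$ for every map in $\calH$. It needs no assumption on the decay of the widths.

\begin{theorem}\label{thm:explore}
Let $\lambda$ be an exploring kernel and $\tau\in(0,1)$. There is $C=C(r,\rho,c_0,N_0,\tau)$ with the following property. If $u\in\calH$, $m\ge1$, $\eps\in(0,1]$ and $\delta_m(u)\le\eps$, then for $n\ge Cm(m/\eps)^\tau$,
\[
\scrG(\eta^n)\le(1+\tau)\,\eps\qquad\text{and}\qquad\mfL(\eta^n)\le\Bigl(\frac\eps{\sqrt m}\Bigr)^\theta
\]
with probability at least $1-e^{-m}$.
\end{theorem}

The proof follows the covariance operator of the residual. Put
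\[
\Sigma=\int_Pu\otimes u\,d\mu,\qquad\Sigma_\eta=Q_\eta\Sigma Q_\eta,\qquad\scrS_k(\eta)=\tr\Sigma_\eta^k.
\]
Then $\scrS_1=\scrG^2\le1$. The infimum defining $\delta_m(u)$ is attained by the span of the first $m$ eigenvectors of $\Sigma$, and $\delta_m(u)^2$ is the sum of the remaining eigenvalues.

We bound $\scrS_1$ by applying the determinant argument to the successful steps only, as is also done in \cite{LWZ}. We then bound $\scrS_2,\scrS_3,\dots$ in turn. Trace decrements like the one below are used in the analysis of randomly pivoted Cholesky \cite{CETW,KRP}. The resulting gain of $m^{-1/2}$ in the operator norm has a counterpart in sampling recovery \cite{KU}.

\begin{lemma}\label{lem:trace}
For every integer $k\ge1$, adding a point does not increase $\scrS_k$. If $J(y,\eta)>0$, then
\[
\scrS_k(\eta)-\scrS_k(\eta\oplus y)\ge\frac{\|\Sigma_\eta^{k/2}u(y)\|^2}{J(y,\eta)^2}.
\]
\end{lemma}

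\begin{proof}
If $J(y,\eta)=0$, the space $V_\eta$ does not change. Otherwise let $e=Q_\eta u(y)/J(y,\eta)$. Then $\Sigma_{\eta\oplus y}$ is the compression of $\Sigma_\eta$ to $e^\perp$. Let $(v_i)$ be an orthonormal eigenbasis of this compression in $e^\perp$. Jensen's inequality gives
\[
\scrS_k(\eta\oplus y)=\sum_i\langle v_i,\Sigma_\eta v_i\rangle^k\le\sum_i\langle v_i,\Sigma_\eta^kv_i\rangle=\scrS_k(\eta)-\|\Sigma_\eta^{k/2}e\|^2.
\]
Now use $\Sigma_\eta^{k/2}Q_\eta=\Sigma_\eta^{k/2}$.
\end{proof}

\begin{lemma}\label{lem:success}
Fix $K\ge1$ and $\sigma>0$, and let $\Lambda$ be sufficiently large. Let $f\in\calH$ satisfy $\|f\|_2\ge\Lambda^{-2K}$, and let $g\colon P\to[0,\infty)$ satisfy $\|g\|_2\le b$. Then, for every $\eta$,
\[
\lambda\bigl(\eta,\{y:\|f(y)\|\ge\tfrac12\|f\|_2,\ g(y)\le\Lambda^\sigma b\}\bigr)\ge\Lambda^{-\sigma}.
\]
\end{lemma}

\begin{proof}
Use Theorem~\ref{thm:norms}(4) with an exponent at most $\sigma/(4KN_0)$, and Chebyshev's inequality for $g$. The set has $\mu$-measure at least $c\Lambda^{-\sigma/(2N_0)}-\Lambda^{-2\sigma}$. Its $\lambda$-measure is therefore at least $c'\Lambda^{-\sigma/2}\ge\Lambda^{-\sigma}$.
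\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explore}]
Choose $\sigma>0$ and $K\in\N$ with $7\sigma+2/K\le\tau/4$. For a large constant $\Lambda_0$, put
\[
\Lambda=\Lambda_0m/\eps,\qquad T=\lceil m\Lambda^\tau\rceil,\qquad b=\Lambda^{2\sigma}\eps,\qquad\omega=16\Lambda^{3\sigma}b^2/T.
\]
Note that $b\ge\Lambda^{-1}$, $T\le2\Lambda^2$ and $\omega\ge\Lambda^{-4}$. Divide the first $KT\le Cm(m/\eps)^\tau$ steps into $K$ phases of length $T$. The goal of phase $k$ is
\begin{equation}\label{eq:goal}
\scrS_k\le b^2\omega^{k-1}.
\end{equation}
Once reached, a goal remains true.

For each phase we define successful steps. As long as the earlier goals hold and the current one does not, a step will be successful with conditional probability at least $\Lambda^{-\sigma}$. We also show that $T\Lambda^{-\sigma}/2$ such successes are impossible. By (P5), all goals are then reached, except with probability $K\exp(-T\Lambda^{-\sigma}/8)\le e^{-m}$.

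\emph{Phase $1$.} There is nothing to prove if $b\ge1$. Otherwise let $W$ attain $\delta_m(u)$, and suppose that $\scrG(\eta)>b$. Call the step to $\eta\oplus y$ successful if
\[
J(y,\eta)\ge b/2\qquad\text{and}\qquad\dist(u(y),W)\le\Lambda^\sigma\eps.
\]
Lemma~\ref{lem:success}, with $f=Q_\eta u$ and $g=\dist(u,W)$, gives the required probability. Lemma~\ref{lem:volume}, with $a=\Lambda^\sigma\eps$, bounds the number of successes by $m\log_2\Lambda<T\Lambda^{-\sigma}/2$.

\emph{Phase $k+1$.} Suppose that the first $k$ goals hold and that $\scrS_{k+1}(\eta)>b^2\omega^k$. The function $f=\Sigma_\eta^{k/2}u$ belongs to $\calH$, and $\|f\|_2^2=\scrS_{k+1}(\eta)\ge\Lambda^{-4K}$. Call the step successful if $y$ lies in the set of Lemma~\ref{lem:success} for this $f$ and $g=J(\cdot,\eta)$. By Lemma~\ref{lem:trace}, a success lowers $\scrS_k$ by at least $\omega^k/(4\Lambda^{2\sigma})$. So $T\Lambda^{-\sigma}/2$ successes would lower it by at least
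\[
\frac{T\omega^k}{8\Lambda^{3\sigma}}=2b^2\omega^{k-1},
\]
which exceeds its value at the start of the phase.

\emph{Conclusion.} Let $\eta=\eta^n$. By \eqref{eq:goal} with $k=K$,
\[
\|\Sigma_\eta\|\le\omega\,(b^2/\omega)^{1/K}\le\omega T^{1/K}\le32\Lambda^{7\sigma+2/K-\tau}\frac{\eps^2}m\le\Lambda^{-\tau/2}\frac{\eps^2}m.
\]
The eigenvalues of $\Sigma_\eta$ are bounded by those of $\Sigma$. Hence
\[
\scrG(\eta)^2\le m\|\Sigma_\eta\|+\delta_m(u)^2\le(1+\Lambda^{-\tau/2})\eps^2\le(1+\tau)^2\eps^2.
\]
For a unit vector $v\perp V_\eta$, the function $\langle u,v\rangle v$ lies in $\calH$ and has $L^2$ norm at most $\|\Sigma_\eta\|^{1/2}$. Apply Theorem~\ref{thm:norms}(3) and take the supremum over $v$. For any fixed $\vartheta\in(0,\theta)$ we obtain
\[
\mfL(\eta)\le C\Lambda^{-\tau\vartheta/4}(\eps/\sqrt m)^\vartheta\le C\Lambda^{\theta-\vartheta-\tau\vartheta/4}(\eps/\sqrt m)^\theta.
\]
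Choose $\vartheta$ so close to $\theta$ that the power of $\Lambda$ is negative, and then choose $\Lambda_0$ large.
\end{proof}

\section{Optimality of uniform sampling}\label{sec:optimal}
We turn to the second part of Problem~\ref{problem}. In practice both the error and the snapshots are known only approximately. The following model allows an algorithm to use such information in any way.

\begin{definition}\label{def:alg}
Fix $s>r$ and $\gamma\in(0,1)$. An estimator $\Delta$ and a solver $\tilde u$ are \emph{admissible} for $u$ and $n$ if, for all $p$ and $\eta$,
\[
\gamma J(p,\eta)\le\Delta(p,\eta)\le J(p,\eta),\qquad\|\tilde u(p)-u(p)\|\le n^{-s-1/2}.
\]
An \emph{$(n,\kappa)$-algorithm} evaluates $\Delta$ at no more than $\exp(n^\kappa)$ pairs $(p,\eta)$, where $\eta$ has at most $n$ points. It evaluates $\tilde u$ at no more than $n$ points. It then returns a configuration $\eta^n$ of at most $n$ points. The queries may be adaptive and randomized, and computing time is unrestricted. The algorithm has no other access to $u$.
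\end{definition}

This includes every design fixed in advance. It also includes adaptive training sets and polytope division when they are driven by values of an estimator, within the stated budget. Methods that use the underlying operator directly are not included.

\begin{theorem}\label{thm:optimal}
Let $s>r$, $\gamma\in(0,1)$ and $\tau>0$. There is $\kappa>0$ such that the following holds for all large $n$. For every $(n,\kappa)$-algorithm there are $u\in\calU_s$ and an admissible pair $(\Delta,\tilde u)$ with
\[
\p\bigl(\mfL(\eta^n)\ge n^{-\theta(s+1/2)-\tau}\bigr)\ge\tfrac12.
\]
\end{theorem}

The example hides a rank-one tensor next to a Gaussian tensor, in the spirit of the spiked tensor model \cite{MR}.

\begin{proof}
Since $s>r$, we have $\theta(s+1/2)<s$. We may assume that $\theta(s+1/2+\tau)<s$. Let $b=(s+1/2+\tau)/(r+1/2)>1$, fix an integer $k>b$, and put
\[
d=\lceil n^{b/k}\rceil,\qquad m=d^k,\qquad\kappa=\min\{1/2,\tau/k\}.
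\]
Then $d=o(n)$ and $m\sim n^b$. Also $m^{-r-1/2}\le n^{-s-1/2-\tau}$ and $m^r=o(n^s)$.

\emph{The random map.} Split the first $kd$ variables into blocks $y^{(1)},\dots,y^{(k)}$ of length $d$. Let
\[
\Phi(y)=m^{-1/2}\,y^{(1)}\otimes\dots\otimes y^{(k)}\in\R^m,
\]
so that $|\Phi|\le1$ on $P$. Let $\xi=\xi_1\otimes\dots\otimes\xi_k$, where the $\xi_i$ are independent and uniform on $\{-1,1\}^d$. Let $A=A(\gamma)$ be a large integer. Independently of $\xi$, let $G$ be an $An\times m$ matrix of independent centred Gaussian variables with variance $1/(An)$. Define $u=U\Phi$, where
\[
Ux=c\,\bigl(n^{-s}Gx,\ m^{-r-1/2}\langle\xi,x\rangle\bigr)\in\R^{An}\times\R\subset V,
\]
and put $e_0=(0,1)$.

For a fixed unit vector $x$, Gaussian concentration gives $\p(|Gx|>2)\le e^{-An/2}$. The unit sphere of $\R^d$ has a $1/(2k)$-net with at most $(5k)^d$ points. Since $d=o(n)$, a union bound and multilinearity show that, with probability $1-o(1)$,
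\begin{equation}\label{eq:tensor}
|G(x_1\otimes\dots\otimes x_k)|\le4|x_1|\cdots|x_k|\qquad\text{for all }x_i\in\R^d.
\end{equation}
For complex vectors the same bound holds with an extra factor $2^k$.

Assume \eqref{eq:tensor}. On $\prod_jO_j$ we have $|G\Phi|\le Cm^r\le Cn^s$ and $|\langle\xi,\Phi\rangle|\le Cm^{r+1/2}$. Moreover, $d_j(u)\le4cn^{-s}$ for $j\ge1$, and $d_j(u)=0$ for $j>An$. Hence $u\in\calU_s$ for a small constant $c>0$.

\emph{A reference run.} Run the algorithm with the answers
\[
\Delta_0(p,\eta)=c\sqrt\gamma\,n^{-s}\dist\bigl(\Phi(p),\spn\Phi(\eta)\bigr),\qquad
u_0(p)=\bigl(cn^{-s}G\Phi(p),0\bigr).
\]
To each query, and to the output, associate the span $E$ of the vectors $\Phi(p)$ over all points $p$ involved in it. There are at most $\exp(n^\kappa)+n+1$ such spaces. Each has dimension at most $n+1$, and for a solver query the dimension is at most $1$. We claim that, with probability $1-o(1)$, all of them satisfy
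\begin{align}
\bigl||Gx|-|x|\bigr|&\le3A^{-1/2}|x|&&\text{for }x\in E,\label{eq:embed}\\
m^{-r-1/2}|\langle\xi,x\rangle|&\le Cn^{-s-1/2-\tau/2}\sqrt{\dim E}\;|x|&&\text{for }x\in E.\label{eq:hidden}
\end{align}

Condition on the randomness of the algorithm, and consider the $i$th space $E$. It depends on $G$ only through the preceding solver answers. Orthonormalize the vectors $\Phi(p)$ of these solver queries in order, then a basis of $E$, and complete the list to $2n+1$ vectors. Each $x_j$ in this list is determined by $Gx_1,\dots,Gx_{j-1}$ and is orthogonal to its predecessors. By rotational invariance, the vectors $Gx_j$ are independent, each with the law of a column of $G$. By (P3) with $t=\sqrt n$, the bound \eqref{eq:embed} fails with probability at most $2e^{-n/2}$.

The reference run is independent of $\xi$, and $\xi$ has identity covariance. So the projection of $\xi$ onto $E$ has conditional second moment $\dim E$. By (P2) with $q=2n^\kappa$, its norm is at most $Cn^{\tau/2}\sqrt{\dim E}$, except with probability $\exp(-2n^\kappa)$. This gives \eqref{eq:hidden}, and a union bound proves the claim.

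\emph{The actual run.} Fix $(G,\xi)$ such that \eqref{eq:tensor} holds and such that \eqref{eq:embed}--\eqref{eq:hidden} hold for all spaces $E$ with conditional probability at least $1/2$. Define $\Delta=\Delta_0$ wherever this value is admissible, and $\Delta=J$ elsewhere. Define $\tilde u$ from $u_0$ and $u$ in the same way.

Suppose that \eqref{eq:embed}--\eqref{eq:hidden} hold. For large $A$ and $n$, they imply
\[
\gamma^{1/2}cn^{-s}|x|\le\|Ux\|\le\gamma^{-1/2}cn^{-s}|x|\qquad\text{for }x\in E.
\]
Hence every estimator answer in the reference run is admissible. So is every solver answer, by \eqref{eq:hidden} with $\dim E\le1$. The actual run therefore coincides with the reference run.

On the space $E$ of the output, the second component of $Ux$ is no larger than the first. As in \eqref{eq:angle}, it follows that $\dist(e_0,V_{\eta^n})\ge1/\sqrt2$. At a point with $y^{(i)}=\xi_i$ for all $i$, we have $\|u(y)-cm^{-r}e_0\|\le4cn^{-s}$. Thus, for large $n$,
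\[
\mfL(\eta^n)\ge\frac c{\sqrt2}m^{-r}-4cn^{-s}\ge\frac c2\,n^{-\theta(s+1/2+\tau)}\ge n^{-\theta(s+1/2)-\tau}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:uniform}
Let $s>r$. Every exploring kernel with fixed constants $c_0,N_0$ satisfies
\[
\sup_{u\in\calU_s}\E\,\mfL(\eta^n)\le n^{-\theta(s+1/2)+o(1)},
\]
with equality for the uniform kernel. Under Assumption~\ref{ass:N}, the greedy chain has a strictly smaller exponent than the uniform kernel if and only if $\kappa<1$.
\end{corollary}

\begin{proof}
We have $\delta_m(u)\le d_m(u)\le m^{-s}$. Apply Theorem~\ref{thm:explore} with $m=\lfloor(n/C)^{1/(1+\tau+s\tau)}\rfloor$ and $\eps=m^{-s}$, for arbitrarily small $\tau$. Uniform sampling makes no queries, so Theorem~\ref{thm:optimal} gives the matching lower bound. The last claim follows from Theorem~\ref{thm:greedy} and $\theta(s+1/2)<s$.
\end{proof}

\begin{remark}
The loss caused by greedy selection is easy to avoid. At every step of version (R), replace the greedy choice by a uniform one with probability $1/2$. The resulting kernel is exploring with $c_0=1/2$ and $N_0=1$, whatever the training size, so it obeys the bound of Corollary~\ref{cor:uniform}.
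\end{remark}

\appendix

\section{Legendre multipliers}\label{app:mult}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
In one variable, $\varphi_0=1$ and $\|\varphi_k\|_\infty=\sqrt{2k+1}$.

(1) We use the geometric series behind Bohr's inequality \cite{Bohr}. Fix $x\in[-1,1]$ and $R\ge\max\{1,|t|\}$. Let $b_k$ be the value at $x$ of $\sfT_t$ applied to the monomial $y^k$. Then $b_0=1$. The Cauchy--Schwarz inequality gives
\[
|b_k|\le R^k\Bigl(\sum_{i\le k}(2i+1)\Bigr)^{1/2}=(k+1)R^k\le(2R)^k.
\]
Since $2\sum_{k\ge1}3^{-k}=1$, the function
\[
1+2\operatorname{Re}\sum_{k\ge1}b_k(6R)^{-k}e^{-ik\phi}
\]
is a probability density with respect to $d\phi/2\pi$. Under it, $z=6Re^{i\phi}$ has $k$th moment $b_k$. Taking the product over the variables, we see that $(\sfT_tg)(x)$ is an average of values of $g$ on the torus $|z_j|=6R_j$.

(2) For $t\in[-\frac15,\frac15]$, the kernel $K_t(x,y)=\sum_kt^k\varphi_k(x)\varphi_k(y)$ is positive, because $\sum_{k\ge1}(2k+1)5^{-k}=7/8$. As a function of $y$ it has mean $1$, and its squared $L^2$ norm is at most $\sum_k(2k+1)t^{2k}\le1+4t^2$. The product kernel $K$ therefore satisfies
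\[
\|K\|_{q/(q-1)}\le\|K\|_1^{1-2/q}\|K\|_2^{2/q}\le\exp\Bigl(\frac4q\sum_jt_j^2\Bigr).
\]
Apply H\"older's inequality to $(\sfT_tg)(x)=\int gK\,d\mu$.

(3) Let $t=1/(5\sqrt q)$. It suffices to prove $\|\sfT_tg\|_q\le\|g\|_2$. First let $g$ be real-valued and univariate. Then $\sfT_tg-g_0$ has mean zero and is bounded by $b=2t\|g-g_0\|_2$. Convexity and Bonami's two-point inequality \cite{Bonami} give
\[
\|\sfT_tg\|_q^q\le\tfrac12\bigl(|g_0+b|^q+|g_0-b|^q\bigr)\le\bigl(g_0^2+(q-1)b^2\bigr)^{q/2}\le\|g\|_2^q.
\]
Minkowski's integral inequality extends this to several variables. Finally, if $g$ has coordinates $g^i$ in an orthonormal basis of $V$, then $\|\sfT_tg\|_q^2\le\sum_i\|\sfT_tg^i\|_q^2\le\|g\|_2^2$.
\end{proof}

\section{Probabilistic estimates}\label{app:prob}
We use the following standard facts. The constants in them are absolute.
\begin{enumerate}
\item[(P1)] If $Y$ is uniform on $[-1,1]^k$ and $F$ is $1$-Lipschitz, then $\p(|F(Y)-\E F(Y)|>t)\le2e^{-t^2/2}$. This follows from Gaussian concentration \cite{Ledoux}, since $Y$ is a $1$-Lipschitz image of a standard Gaussian vector.
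\item[(P2)] Let $g$ be a Hilbert-valued polynomial of degree at most $k$ in independent uniform signs. For $q\ge2$, we have $\p\bigl(\|g\|>e\,q^{k/2}(\E\|g\|^2)^{1/2}\bigr)\le e^{-q}$. This follows from hypercontractivity \cite{Bonami} and Markov's inequality.
\item[(P3)] Let $l\le k$. A $k\times l$ matrix with independent centred entries bounded by $1$ has norm at most $C\sqrt k$, with probability at least $1-2e^{-k}$ \cite[Theorem 4.4.5]{Ver}. All singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ \cite[Theorem 9.26]{FR}.
\item[(P4)] Let $Y_1,\dots,Y_M$ be independent and uniform on $[-1,1]^k$, with $k\ge Cn\log(eM)$. With probability at least $1-2e^{-ck}$, we have $|\sum_ia_iY_i|\ge\frac12\sqrt k\,|a|$ for all $a$ with at most $n$ nonzero entries. This is the restricted isometry property with constant $1/4$ \cite[Theorem 9.2]{FR}.
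\item[(P5)] Suppose that each of $T$ trials succeeds with probability at least $a$, conditionally on the past. Then there are at least $aT/2$ successes with probability at least $1-e^{-aT/8}$. This follows by comparison with a binomial variable and Chernoff's bound. Trials after a stopping time may be counted as successes.
\end{enumerate}

\end{document}
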